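# Tight Ratios for Small Linear Relaxations of Heterogeneous Service Placement in the Natural Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge computing system must decide which services to store at nodes of limited capacity. Pasteris, Wang, Herbster and He round a compact linear program (LP) for this problem and recover at least a $(1-e^{-1})/4\approx0.158$ fraction of its value. We determine how far this approach can be improved by better rounding and by additional inequalities. We consider LPs that use only placement, routing and satisfaction variables, and whose constraints do not depend on the rewards. The original LP has worst-case ratio exactly $1-e^{-1/2}\approx0.393$. One extra inequality per node raises this to $\rho^*\approx0.433$, the root of $\rho=1-e^{\rho-1}$. Our main result is an unconditional matching lower bound. On a system with $n$ nodes, $n+O(1)$ services and two service sizes, every such LP that beats $\rho^*$ by a constant has $2^{\Omega(n)}$ inequalities. We also find the exact threshold when each service takes at most $1/m$ of a node, for an integer $m$, and each user reaches at most $d\ge2$ nodes. The bounds concern formulations: ratios near $1-e^{-1}$ are known to be attainable with other variables.

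## I. Introduction

Mobile edge computing serves users from small nodes close to them. A node can store only a few services, the services differ in size, and one stored copy can be shared by many users. The *service placement* problem asks for the feasible placement of largest total reward.

A common approach is to round an LP whose variables say where services are placed and where users are served [1]–[3]. For heterogeneous sizes, Pasteris et al. [1] obtain in this way the ratio $(1-e^{-1})/4$. They also obtain $1-e^{-(1-\sqrt\beta)^2}$ when $\beta<1$, where $\beta$ is the largest service size divided by the smallest capacity. Fleischer et al. [4] reach $1-e^{-1}$ using an exponentially large LP and the ellipsoid method, which [1] avoids. For identical sizes, a compact LP already gives $1-e^{-1}$ [5], [6].

This raises the question of whether better rounding and a moderate number of valid inequalities (*cuts*) can bring the LP of [1] up to $1-e^{-1}$. We show that they cannot even reach $1/2$, and we find the exact limit.

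The challenge is that the cuts are arbitrary and may involve many nodes and services at once. We construct a system in which large services must be spread thinly over the nodes, while a random subset of tiny services is wanted at every node. These two demands conflict, but any fixed inequality is exponentially unlikely to detect it. If a fraction $\lambda$ of the nodes store a large service, the demands are met to the extents $1-e^{-\lambda}$ and $1-\lambda$. The two are equal at the value $\rho^*=0.4328\ldots$

Our contributions are as follows. A *relaxation* means a reward-independent LP in the placement, routing and satisfaction variables (Section II).

1) We prove that a relaxation needs $2^{\Omega(n)}$ inequalities to have ratio above $\rho^*+\varepsilon$, on a system with $n$ nodes and $n+O(1)$ services. When services take at most $1/m$ of a node and users reach at most $d$ nodes, the same holds with a constant $\rho_{m,d}$ (Theorem 4).

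2) We show that these constants are exact. For unrestricted sizes, one cut per node attains the bound (Theorem 7). For every integer $m$, polynomially many cuts attain it up to any fixed $\varepsilon$ (Theorem 8). The rounding is deterministic.

3) We determine the exact ratio of the LP of [1] for every $\beta$ (Theorem 9). Its distance from $1-e^{-1}$ is of order $\beta$, compared with $\sqrt\beta$ for the guarantee in [1].

4) We show that the final algorithm of [1] has worst-case ratio at most $1-e^{-1/2}$, even against the true optimum (Theorem 10).

**Table I.** Ratios for $\beta=1/m$, with no bound on the number of nodes per user.

| $m$ | Guarantee in [1] | LP of [1], exact | Best subexponential relaxation |
|---|---|---|---|
| 1 | 0.158 | 0.393 | 0.433 |
| 2 | 0.158 | 0.487 | 0.522 |
| 4 | 0.221 | 0.551 | 0.575 |
| 10 | 0.373 | 0.597 | 0.609 |

## II. Problem Formulation

### A. Service Placement with Set Constraints

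We use the set-constrained form of the problem, which is equivalent to the form with node-dependent rewards [1]. A *system* consists of:

- services $i\in S$ with sizes $s_i>0$;
- nodes $j\in V$ with capacities $c_j>0$;
- users $k\in U$, each with a service $\xi_k$ and a set $W_k\subseteq V$.

A placement is *feasible* if the services on each node $j$ have total size at most $c_j$. User $k$ is *satisfied* if some node of $W_k$ stores $\xi_k$. Given rewards $r_k\ge0$, let $R$ be the largest total reward of satisfied users over all feasible placements.

A system is *$(m,d)$-bounded* if $|W_k|\le d$ for all $k$, and $s_i\le c_j/m$ whenever $s_i\le c_j$. Throughout, $m\ge1$ is an integer and $d\in\{2,3,\ldots,\infty\}$. Every system is $(1,\infty)$-bounded. If $\beta\le1$, we may take $m=\lfloor1/\beta\rfloor$.

### B. Relaxations

A *solution* is a 0/1 vector $(\omega,x,\alpha)$ in which $(\omega_{i,j})$ indicates a feasible placement and
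$$x_{k,j}\le\omega_{\xi_k,j}\quad(j\in W_k),\qquad \alpha_k=\sum_{j\in W_k}x_{k,j}\le1 .$$
Thus $x_{k,j}=1$ means that user $k$ is routed to node $j$, and a user may be left unrouted. Let $P$ be the convex hull of the solutions.

**Definition 1.** A *relaxation* of a system is a finite list of linear inequalities in $(\omega,x,\alpha)$ that hold on $P$. Its *size* is the number of inequalities. For given rewards, $\hat R$ is the supremum of $\sum_kr_k\alpha_k$ subject to these inequalities. The *ratio* of the relaxation is the infimum of $R/\hat R$ over all rewards with $\hat R>0$.

The inequalities may depend on the system in any way, may have arbitrary real coefficients, and need not be efficiently computable.

The LP of [1], which we call the *basic LP*, is the following relaxation. It does not use $x$.
$$
\begin{gathered}
0\le\alpha_k\le1,\qquad \alpha_k\le\sum_{j\in W_k}\omega_{\xi_k,j},\qquad \sum_is_i\omega_{i,j}\le c_j,\\
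0\le\omega_{i,j}\le1,\qquad \omega_{i,j}=0\ \text{ if } s_i>c_j .
\end{gathered}\tag{1}
$$

### C. The Thresholds

Let $\psi_d(q):=1-(1-q/d)^d$ for $q\in[0,d]$, and $\psi_\infty(q):=1-e^{-q}$. These functions are increasing and concave, and $\psi_\infty(q)\le\psi_d(q)\le q$.

**Definition 2.** The number $\rho_{m,d}$ is the unique root in $(0,1)$ of
$$\rho=\psi_d(1-\rho/m).$$
We also set $\lambda_{m,d}:=1-\rho_{m,d}/m$.

For example, $\rho_{1,\infty}=\rho^*$ and $\rho_{1,2}=2\sqrt3-3$. We write $s(T):=\sum_{i\in T}s_i$, likewise for other vectors, and $q^+:=\max\{q,0\}$.

**Outline:** Section III proves the lower bound. Section IV gives a rounding step, which Section V uses to match the bound. Section VI treats the basic LP and the algorithm of [1]. Section VII discusses related work and Section VIII concludes.

## III. Lower Bound for Small Relaxations

Fix $m$, a finite $d\ge2$ and $\delta\in(0,1/d]$. Write $\rho:=\rho_{m,d}$, $\lambda:=\lambda_{m,d}$ and $\eta:=\delta^2/4$. The lower bound will be given in Theorem 4.

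### A. The System

Let $V:=\{1,\ldots,n\}$ with $n$ large. Lemma 2 in the Appendix provides a constant $\tau\in(0,\eta\delta/2]$ and a list $(Z_\ell)_{\ell\in H}$ of $O(n)$ subsets of $V$, each of size $d$, with the two properties below. For $J\subseteq H$, let $\Gamma_J$ be the bipartite graph joining each $\ell\in J$ to the nodes of $Z_\ell$.

- **(H1)** If $|J|\le\tau n$, some random forest in $\Gamma_J$ contains each edge with probability exactly $1-\delta$.
- **(H2)** Keep each $\ell\in H$ independently with probability $\eta$. With probability at least $3/4$, some index is kept, and every $X\subseteq V$ meets at most a fraction $\psi_d(d|X|/n)+2\delta$ of the kept sets.

Put $t:=\lfloor\tau n\rfloor$ and $\sigma:=1/((m+1)n)$. Every node has capacity 1, and there are two kinds of services.

- There are $md$ *large* services of size $(1-t\sigma)/m$. Each has a colour in $\mathbb Z_d$, with $m$ services per colour. For each large $i$ and each $\ell\in H$, a user $(i,\ell)$ requires $i$ and has the set $Z_\ell$.
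- There is a set $S'$ of $n$ *tiny* services of size $\sigma$. For each tiny $i$ and each node $j$, a user $(i,j)$ requires $i$ and has the set $\{j\}$.

The system is $(m,d)$-bounded. Since $t\sigma<1/(m+1)$, a node stores at most $m$ large services. If it stores $m$ of them, it has room for exactly $t$ tiny ones. A node with no large service can store all the tiny ones.

### B. Points of the Convex Hull

We specify vectors by their $\omega$ and $x$ entries. Entries not mentioned are zero, and $\alpha_k=\sum_jx_{k,j}$.

Let $z^0$ have $\omega_{i,j}=1/d$ for all large $i$ and all $j$. Let $I$ be the disjoint union of $H$ and $S'$. We define one direction for each member of $I$:

- for $\ell\in H$, the vector $g_\ell$ has $x_{(i,\ell),j}=(1-\delta)/d$ for all large $i$ and all $j\in Z_\ell$;
- for $i\in S'$, the vector $g_i$ has $\omega_{i,j}=x_{(i,j),j}=1$ for all $j$.

Set $\bar z:=(1-\delta)z^0$ and $\bar g_\ell:=(1-\delta)g_\ell$ for $\ell\in I$.

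**Theorem 1.** *Let $J\subseteq I$.*

*(a) If $|J|\le t$, then $\bar z+\sum_{\ell\in J}\bar g_\ell\in P$.*

*(b) For every $J$, we have $\bar z+\delta\sum_{\ell\in J}\bar g_\ell\in P$.*

*Proof.* (a) Draw a forest in $\Gamma_{J\cap H}$ as in (H1). Colour the nodes with $\mathbb Z_d$ so that the forest neighbours of each $\ell$ get distinct colours. This can be done by exploring each tree from a root, because when $\ell$ is reached, at most one of its at most $d$ neighbours is already coloured. Then add one uniformly random element of $\mathbb Z_d$ to all colours.

Each node stores the $m$ large services of its colour and the tiny services in $J$. This is feasible. Route every user of these tiny services to its node. For $\ell\in J\cap H$, route user $(i,\ell)$ to the forest neighbour of $\ell$ that has the colour of $i$, if there is one. Route no other user.

Given the forest, the colour of each node is uniform. So each large service is on each node with probability $1/d$. For $\ell\in J\cap H$, user $(i,\ell)$ is routed to each $j\in Z_\ell$ with probability $(1-\delta)/d$. The mean of this random solution is therefore $z^0+\sum_{\ell\in J}g_\ell$. Since $0\in P$, we may multiply it by $1-\delta$.

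(b) Pick one colour uniformly and store its large services on every node. Route each user $(i,\ell)$ of that colour with $\ell\in J\cap H$, with probability $\delta(1-\delta)d\le1$, to a uniformly random node of $Z_\ell$. This shows that
$$z^0+\delta\sum_{\ell\in J\cap H}g_\ell\in P.$$
Storing only tiny services shows that $(1-\delta)\sum_{i\in J\cap S'}g_i\in P$. Combine these two points with weights $1-\delta$ and $\delta$. ∎

### C. Probability Distribution for the Lower Bound

Let $A\subseteq I$ contain each index independently with probability $\eta$, and define
$$z_A:=\bar z+(1-\delta)\sum_{\ell\in A}\bar g_\ell .$$

**Theorem 2.** *Any fixed linear inequality that holds on $P$ is violated by $z_A$ with probability at most $e^{-\delta t/2}$.*

*Proof.* Write the inequality as $\langle a,z-\bar z\rangle\le a_0$. Then $a_0\ge0$, because $\bar z\in P$. Put $b_\ell:=\langle a,\bar g_\ell\rangle^+$. Applying Theorem 1(b) to $\{\ell:b_\ell>0\}$ gives
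$$\sum_{\ell\in I}b_\ell\le a_0/\delta.$$
If $a_0=0$, all $b_\ell$ vanish and the inequality is never violated. Otherwise, scale so that $a_0=1$.

Let $J$ index the $t$ largest values $b_\ell$. Theorem 1(a), applied to the members of $J$ with $b_\ell>0$, gives $\sum_{\ell\in J}b_\ell\le1$. Hence $b_\ell\le1/t$ for all $\ell\notin J$.

Let $Y:=\sum_{\ell\in A\setminus J}b_\ell$. A violation requires $(1-\delta)(1+Y)>1$, and hence $Y>\delta$. Since $e^q\le1+2q$ on $[0,1]$,
$$\mathbb E\,e^{tY}\le\prod_{\ell\notin J}(1+2\eta tb_\ell)\le e^{2\eta t/\delta}=e^{\delta t/2}.$$
Markov's inequality now gives $\mathbb P(Y>\delta)\le e^{-\delta t/2}$. ∎

### D. Choosing the Rewards

Call $A$ *good* if $A\cap H$ satisfies the conclusion of (H2) and $|A\cap S'|\ge\eta n/2$. For large $n$, this has probability at least $1/2$.

For good $A$, we define the rewards as follows. The users $(i,\ell)$ with $\ell\in A\cap H$ share a total reward of 1 equally. The users $(i,j)$ with $i\in A\cap S'$ share equally a total reward of
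$$\nu:=\psi_d'(\lambda)/m\le1.$$
All other rewards are zero.

**Theorem 3.** *If $A$ is good, then $R\le(1+\nu)\rho+3\delta$, while $z_A$ has objective value at least $(1+\nu)(1-\delta)^3$.*

*Proof.* Every user of positive reward has $\alpha_k\ge(1-\delta)^3$ in $z_A$. This gives the second claim.

Take any feasible placement. Let $p$ be the fraction of nodes that store fewer than $m$ large services, and let $q:=1-p/m$. Let $X_i$ be the set of nodes that store $i$. There are at most $(m-p)n$ copies of large services, so the average of $d|X_i|/n$ over the $md$ large services is at most $q$. By (H2) and concavity, the large services earn at most $\psi_d(q)+2\delta$.

A node with $m$ large services stores at most a fraction $t/(\eta n/2)\le\delta$ of $A\cap S'$. So the tiny services earn at most
$$\nu(p+\delta)\le\psi_d'(\lambda)(1-q)+\delta.$$
Finally, concavity and $1-\lambda=\rho/m$ give
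$$\psi_d(q)+\psi_d'(\lambda)(1-q)\le\psi_d(\lambda)+\psi_d'(\lambda)(1-\lambda)=\rho+\nu\rho .\qquad∎$$

**Theorem 4.** *For all $m\ge1$, $d\in\{2,3,\ldots,\infty\}$ and $\varepsilon>0$, there is $\gamma>0$ such that the following holds for all large $n$. There is an $(m,d)$-bounded system with $n$ nodes of capacity 1, $n+O(1)$ services of two sizes and $O(n^2)$ users, for which every relaxation of size at most $2^{\gamma n}$ has ratio at most $\rho_{m,d}+\varepsilon$.*

*Proof.* Let $d$ be finite, and take a relaxation of size less than $\frac12e^{\delta t/2}$. By Theorem 2 and a union bound, $z_A$ satisfies all its inequalities with probability more than $1/2$. So this happens for some good $A$.

By Theorem 3, the ratio is at most $(\rho+3\delta)/(1-\delta)^3$. This is at most $\rho+\varepsilon$ for small $\delta$. Since $t=\lfloor\tau n\rfloor$, the size bound is exponential in $n$. The case $d=\infty$ follows because $\rho_{m,d}\to\rho_{m,\infty}$ as $d\to\infty$. ∎

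*Remark:* The same limit applies to a method that looks at the rewards and then selects cuts from a reward-independent pool of size $2^{\gamma n}$, because the whole pool is a relaxation.

### E. Additional Variables

The algorithms of [1] describe a node by a label and by one slot count per size class. One might hope to escape Theorem 4 by making such quantities continuous LP variables. A few variables per node are not enough.

**Theorem 5.** *For the system of Theorem 4, consider a reward-independent LP with $N$ inequalities and additional real variables, in which every solution extends to a feasible point. Suppose the additional variables are partitioned into groups of at most $h$, and no inequality uses two groups. If $(h+1)\log_2(N+1)\le\gamma n$, then the ratio of the LP is at most $\rho_{m,d}+\varepsilon$.*

*Proof.* Project out the additional variables. For each group, consider the cone of nonnegative multipliers on its inequalities that cancel its variables. By Farkas' lemma, the projection is described by one inequality per extreme ray of these cones, together with the inequalities that use no group.

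An extreme ray is determined by its support, which has at most $h+1$ elements. So the projection is a relaxation of size at most $(N+1)^{h+1}$, and Theorem 4 applies. ∎

## IV. Rounding Step

For a node $j$, let $S_j:=\{i:s_i\le c_j\}$. For values $u\ge0$ on $S_j$, let
$$K_j(u):=\max\{u(T):T\subseteq S_j,\ s(T)\le c_j\}.$$
In this section $\lambda\in(0,1]$ is arbitrary. We set $\rho:=\psi_d(\lambda)$ and $\phi(q):=\min\{\lambda q,\rho\}$.

**Definition 3.** A vector $\omega$ is *$(\lambda,\varepsilon)$-roundable* if, for all $j$ and all $u\ge0$,
$$(1-\varepsilon)\sum_{i\in S_j}u_i\,\phi(\omega_{i,j})\le K_j(u).$$

**Algorithm 1** (Rounding)

1. Choose rationals $y_{i,j}$ between $(1-3\varepsilon)\phi(\omega_{i,j})$ and $(1-2\varepsilon)\phi(\omega_{i,j})$.
2. For each node $j$ in turn:
   - For $i\in S_j$, compute $u_i\leftarrow\sum_{k:\,\xi_k=i,\ j\in W_k}r_k\prod_{j'\in W_k\setminus\{j\}}(1-y_{i,j'})$.
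   - Use the knapsack approximation scheme of [7] to find a feasible $T$ with $u(T)\ge(1-\varepsilon)K_j(u)$.
   - Set $y_{i,j}\leftarrow1$ for $i\in T$, and $y_{i,j}\leftarrow0$ for $i\notin T$.
3. Output the placement $y$.

**Theorem 6.** *Let $0<\varepsilon<1/3$ and $|W_k|\le d$ for all $k$. If $(\omega,\alpha)$ satisfies (1) and $\omega$ is $(\lambda,\varepsilon)$-roundable, then Algorithm 1 returns a feasible placement of reward at least $(1-3\varepsilon)\rho\sum_kr_k\alpha_k$. It is deterministic and runs in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Define
$$F(y):=\sum_kr_k\Big(1-\prod_{j\in W_k}(1-y_{\xi_k,j})\Big).$$
For 0/1 vectors $y$, this is the reward. As a function of the entries of one node, $F$ is affine with the coefficients $u_i$ computed in step 2. That step does not decrease $F$, because
$$u(T)\ge(1-\varepsilon)^2\sum_iu_i\phi(\omega_{i,j})\ge\sum_iu_iy_{i,j}.$$

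The function $F$ is monotone, and $q\mapsto F(q\,\phi(\omega))$ is concave on $[0,1]$ and vanishes at 0. So the initial value of $F$ is at least $(1-3\varepsilon)F(\phi(\omega))$.

It remains to bound the bracket of user $k$ in $F(\phi(\omega))$. If $\lambda\omega_{\xi_k,j}\ge\rho$ for some $j\in W_k$, the bracket is at least $\rho\ge\rho\alpha_k$. Otherwise, the AM–GM inequality and concavity show that it is at least
$$\psi_d\Big(\lambda\sum_{j\in W_k}\omega_{\xi_k,j}\Big)\ge\psi_d(\lambda\alpha_k)\ge\rho\alpha_k.\qquad∎$$

In particular, if a relaxation includes (1) and all its points are $(\lambda,0)$-roundable, then its ratio is at least $\psi_d(\lambda)$.

To check roundability, we fix a node, drop the index $j$, and scale so that $c_j=1$ and $K_j(u)=1$. (The case $u=0$ is trivial.) If $w\ge0$ and $\sum_iw_i\omega_i\le a$, then $u_i\le w_i+(u_i-w_i)^+$ gives
$$\sum_iu_i\phi(\omega_i)\le\lambda a+\rho\sum_i(u_i-w_i)^+.\tag{2}$$

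## V. Relaxations That Match the Lower Bound

In this section $\lambda=\lambda_{m,d}$ and $\rho=\rho_{m,d}$. Thus $\rho\le\lambda$ and $\lambda+\rho/m=1$.

### A. One Cut per Node

No two services larger than half of a node fit on it together. This gives the cuts
$$\sum_{i:\,s_i>c_j/2}\omega_{i,j}\le1,\qquad j\in V.\tag{3}$$

**Theorem 7.** *For every $(1,d)$-bounded system, the relaxation given by (1) and (3) has ratio at least $\rho_{1,d}$. In particular, its ratio is at least $\rho^*$ for every system.*

*Proof.* We show $(\lambda,0)$-roundability. Here $\lambda+\rho=1$ and $\rho\ge\rho^*>1/3$. Hence $\rho\le\lambda\le2\rho$ and $\lambda\le2/3$.

Call a service *small* if $s_i\le1/2$, and *big* otherwise. Apply Lemma 1 in the Appendix to the small services, with $m=2$, to obtain $\theta$ and $G$. Put $v_i:=u_i-\theta s_i$. The sum of $v_i^+$ over the small services is $v(G)$, and $\theta+v(G)\le3/2$.

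Let $\mu$ be the largest $v_i^+$ over the big services, or 0 if there are none. Set $w_i:=\theta s_i$ for small $i$ and $w_i:=\theta s_i+\mu$ for big $i$. By (1) and (3), $\sum_iw_i\omega_i\le\theta+\mu$. By (2), it suffices to prove
$$\lambda(\theta+\mu)+\rho\,v(G)\le1.\tag{4}$$

If $\mu=0$, the left side is at most $\frac32\lambda\le1$. If all small services fit together, then $\theta=0$, $\mu\le1$ and $v(G)\le1$, so (4) again holds.

In the remaining case, let $i^*$ be a big service with $v_{i^*}=\mu$. Let $i'$ be the small service that follows $G$ in Lemma 1. Thus $s(G)+s_{i'}>1$ and $v_{i'}=0$.

Choose an inclusion-maximal $G_1\subseteq G$ that fits together with $i^*$. Let $g:=1-s_{i^*}-s(G_1)$ be the room left, and let $G_2:=G\setminus G_1$. Since $u(G_1\cup\{i^*\})\le1$,
$$\theta+\mu+v(G_1)\le1+\theta g.\tag{5}$$

We next find a feasible set $T$ with $v(T)=v(G_2)$ and $s(T)\ge2g$.

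- If $|G_2|\ge2$, take $T=G_2$. By maximality, each member has size greater than $g$.
- If $|G_2|\le1$, take $T=G_2\cup\{i'\}$. It has at most two small services, so it is feasible. Since $g<\frac12-s(G_1)$, we have $s(T)>1-s(G_1)\ge2g$.

From $u(T)\le1$ we get $v(G_2)\le1-2\theta g$. Together with (5) and $\rho\le\lambda\le2\rho$, this bounds the left side of (4) by
$$\lambda(1+\theta g)+\rho(1-2\theta g)\le1.\qquad∎$$

### B. Cuts for Small Services

Fix an integer $L\ge10$. A *level* is a multiple of $1/L^2$ in $[1/L,1]$.

**Definition 4.** A *template* for a node is a pair $(\theta,f)$ with the following properties:

- $\theta\in[0,2]$ is a multiple of $1/L$;
- each $f_i$, for $i\in S_j$, is zero or a level;
- outside a set of at most $2L^3$ services, $f_i$ is a nondecreasing function of $s_i$.

With the capacity scaled to 1, the cut of the template is
$$\sum_{i\in S_j}\max\{f_i,\theta s_i\}\,\omega_i\ \le\ a(\theta):=\max_{T:\,s(T)\le1}\big[f(T)+\theta(1-s(T))\big].\tag{6}$$

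To see that a feasible set $X$ satisfies (6), take $T=\{i\in X:f_i>\theta s_i\}$. For fixed $L$, there are polynomially many templates. Each $a(\theta)$ can be computed in polynomial time, by using dynamic programming to find the least size $s(T)$ for each value of $f(T)$.

**Theorem 8.** *For every $(m,d)$-bounded system, the relaxation given by (1) and all cuts (6) has ratio at least $(1-9/L)\rho_{m,d}$.*

*Proof.* By Theorem 6, it suffices to show $(\lambda,3/L)$-roundability. Call $i$ *heavy* if $u_i\ge1/L$, and *light* otherwise. Obtain $\bar u$ from $u$ by rounding the heavy values down to levels. Then $u\le(1+1/L)\bar u$.

*Choosing $f$.* For each level $z$, let $E_z$ consist of the $L+1$ smallest services with $\bar u_i=z$, or all of them if there are fewer. Let $E:=\bigcup_zE_z$, so that $|E|\le2L^3$.

For $i\in E$, set $f_i:=\bar u_i$. For $i\notin E$, let $f_i$ be the largest level $z$ such that $|E_z|=L+1$ and no member of $E_z$ is larger than $i$. If there is no such level, set $f_i:=0$. This $f$ is allowed in Definition 4, and $f_i\ge\bar u_i$ for all heavy $i$.

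We claim that the maximum in (6) is attained by a subset of $E$. Take a feasible $T$ and discard its members with $f_i=0$. Suppose that $T_z:=\{i\in T:f_i=z\}$ is not contained in $E_z$. Then $|E_z|=L+1$, and each member of $T_z\setminus E_z$ is at least as large as each member of $E_z$.

If $|T_z|\ge L+1$, then $E_z$ would be feasible and have value above 1, which is impossible. So we can replace $T_z\setminus E_z$ by unused members of $E_z$. This keeps $f(T)$ and does not increase $s(T)$. Therefore
$$a(\theta)=\max_{T\subseteq E,\ s(T)\le1}\big[\bar u(T)+\theta(1-s(T))\big].\tag{7}$$

*Choosing $\theta$.* Let $b(\theta):=\sum_{i\text{ light}}(u_i-\theta s_i)^+$. The function $a+b$ is convex and piecewise linear on $[0,\infty)$, and $a(\theta)\ge\theta$. Let $\theta^*$ be its smallest minimizer. By (7),
$$a(\theta)+b(\theta)\le\theta+\sum_i(u_i-\theta s_i)^+.$$
So Lemma 1 gives $a(\theta^*)+b(\theta^*)\le1+1/m$.

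We also claim that $a(\theta^*)\le1+1/L$. If $\theta^*=0$, this follows from (7). Otherwise, the left derivative of $a+b$ at $\theta^*$ is negative. It equals $1-s(T)-s(D)$, where $T$ is some maximizer in (7) and $D:=\{i\text{ light}:u_i\ge\theta^*s_i\}$.

We can therefore add members of $D$ to $T$ until the size first exceeds 1. The resulting set has value at least $\bar u(T)+\theta^*(1-s(T))=a(\theta^*)$. Removing the last member makes it feasible and loses less than $1/L$. This proves the claim, and also shows that $\theta^*\le2$.

Round $\theta^*$ up to a multiple $\theta$ of $1/L$. This increases $a$ by at most $1/L$ and does not increase $b$. Applying (2) to $\bar u$, with the cut of $(\theta,f)$, gives
$$
\begin{aligned}
\sum_i\bar u_i\phi(\omega_i)&\le(\lambda-\rho)\,a(\theta)+\rho\,\big(a(\theta)+b(\theta)\big)\\
&\le(\lambda-\rho)\Big(1+\frac2L\Big)+\rho\Big(1+\frac1m+\frac1L\Big)\le1+\frac2L .
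\end{aligned}
$$
Hence $\sum_iu_i\phi(\omega_i)\le(1+1/L)(1+2/L)\le1/(1-3/L)$. ∎

Theorems 4, 7 and 8 together show that $\rho_{m,d}$ is the exact threshold for polynomial-size relaxations of $(m,d)$-bounded systems.

## VI. The Basic LP

### A. Exact Ratio

Let $\kappa_{m,d}:=\psi_d(m/(m+1))$. Since $\rho_{m,d}<\lambda_{m,d}$, we have $\lambda_{m,d}>m/(m+1)$, and so $\kappa_{m,d}<\rho_{m,d}$.

**Theorem 9.** *The infimum of the ratio of the basic LP over $(m,d)$-bounded systems is $\kappa_{m,d}$. The infimum is the same over systems with unit capacities, $|W_k|\le d$ and sizes at most $\beta$, for any $\beta\in(1/(m+1),1/m]$.*

*Proof.* With $\theta$ as in Lemma 1, every point of (1) satisfies
$$\sum_iu_i\omega_i\le\theta+\sum_i(u_i-\theta s_i)^+\le1+1/m.$$
So it is $(m/(m+1),0)$-roundable, and the ratio is at least $\kappa_{m,d}$.

For the converse, it suffices to treat finite $d$. Take a small $\delta>0$ and $n\ge d^2/\delta$ nodes of capacity 1. There are $(m+1)d$ services of size $1/((m+1)(1-\delta))\le\beta$. There is one user for each service and each $d$-subset of $V$, and the users share a total reward of 1 equally.

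Setting $\omega_{i,j}=(1-\delta)/d$ shows that $\hat R\ge1-\delta$.

A set $X\subseteq V$ meets at most a fraction $\psi_d(d|X|/n)+\delta$ of the $d$-subsets, because $d$ independent uniform nodes are distinct with probability at least $1-\delta$. A node stores at most $m$ services, so the average of $d|X_i|/n$ is at most $m/(m+1)$. Concavity gives $R\le\kappa_{m,d}+\delta$. Now let $\delta\to0$. ∎

### B. Bad Example of Repeated Slot Allocation

The final algorithm of [1], called RSA, rounds the basic LP and then repeats on the unused capacity. Theorem 9 alone does not bound its performance against the true optimum, but an extension of the example does. Where [1] would assign selection probability $0/0$ within a size class that has no LP mass, we read it as 0.

**Theorem 10.** *For every $\varepsilon>0$, there is an instance on which RSA earns at most $(1-e^{-1/2}+\varepsilon)R$, whichever optimal LP solutions it uses.*

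*Proof.* Take the example above with $m=1$ and $\delta<1/4$. Add two new services of size $1/2$. For each new service and each node $j$, add a user with set $\{j\}$ and reward $(1-2\delta)/(2n)$. Storing the new services everywhere shows that $R\ge1-2\delta$.

By $\alpha_k\le\sum_{j\in W_k}\omega_{\xi_k,j}$, a unit of capacity earns at most $(1-\delta)/n$ in the LP when given to old services. It earns at most $(1-2\delta)/n$ when given to new ones. The value $1-\delta$ is attainable, so every optimal LP solution fills every node with old services only. Thus $\sum_i\omega_{i,j}=2(1-\delta)>1$ for all $j$.

Since $\beta>1/2$, RSA calls its subroutine SA2, which labels each node so as to maximize a conditional expected reward. Label 1 gives the node one slot for an old service, and labels 2 and 3 contribute nothing. All selection probabilities are at most $1/(2(1-\delta))<1$, so label 1 is strictly best at every node.

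Each node therefore receives one old service. Less than $1/2$ of its capacity remains, so later rounds place nothing. The reward is at most $\kappa_{1,d}+\delta$. Take $d$ large and $\delta$ small. ∎

In the worst case, RSA is thus weaker than the local search of [4], whose ratio approaches $1/2$. A comparison of these approaches was left open in [1].

## VII. Related Work

The closest earlier lower bound is due to Faenza and Sanità [8]. They show that approximating a single knapsack polytope within $1-\varepsilon$ in its original variables requires superpolynomially many inequalities, for fixed $\varepsilon<2/27$. We borrow their pattern of a large item that leaves room for only some of many tiny ones. Bienstock and McClosky [9] obtain a knapsack ratio near $1/2$ for inequalities with restricted coefficients. Kolliopoulos and Moysoglou [10] prove exponential bounds in the natural variables for capacitated facility location.

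A single knapsack cannot give a ratio below $1/2$. Our thresholds come from the interaction between packing at a node and coverage across nodes. They are not obtained by composing the two separate gaps: that gives $1-e^{-1/2}$, which the cuts (3) already beat.

Locally sparse random graphs were used against general families of LPs by Arora, Bollobás, Lovász and Tourlakis [11]. The passage from local sparsity to a distribution on forests follows Arora et al. [12].

The ideas in Algorithm 1 are known. It applies conditional expectations, as [1] does, to the independent rounding of nodes used in [4]. Călinescu et al. [13] show that a $\lambda$-approximation for one node leads to a ratio near $1-e^{-\lambda}$ overall, and the positive half of Theorem 9 is an LP version of this. The division into heavy and light items in Theorem 8 comes from knapsack approximation schemes [7].

Our algorithms do not improve on the ratio of [4], and the restrictions in Theorem 4 are needed. For fixed $\varepsilon$, a knapsack polytope with $N$ items has a $(1-\varepsilon)$-approximate description of polynomial size using additional variables [14]. It also has one with $2^{O(N\log\log N)}$ inequalities in its original variables [8]. Adding either description at every node and applying Theorem 6 with $\lambda=1$ gives ratio $(1-3\varepsilon)\psi_d(1)$. In particular, the exponent in Theorem 4 is optimal up to a factor $O(\log\log n)$.

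## VIII. Conclusion

We have determined the best ratio of small, reward-independent LPs for service placement in the natural variables. For unrestricted sizes, better rounding improves the guarantee of [1] from $0.158$ to $0.393$, and one cut per node improves it to $0.433$. Any further constant gain requires exponentially many inequalities.

The threshold is also exact for every size bound $\beta=1/m$ and every bound $d\ge2$ on the number of nodes per user. For $1/(m+1)<\beta<1/m$, our results place it between $\rho_{m,d}$ and $\rho_{m+1,d}$, and we have not determined its exact value.

## Appendix: Required Lemmas

The first lemma is a form of the standard bound on the fractional knapsack optimum.

**Lemma 1.** *Consider items with sizes $s_i\le1/m$ and values $u_i\ge0$, listed by nonincreasing $u_i/s_i$. Let $K$ be the largest value of a set of size at most 1, and let $G$ be the longest prefix of size at most 1. If $G$ contains every item, let $\theta:=0$. Otherwise, let $i'$ be the next item and $\theta:=u_{i'}/s_{i'}$. Then*
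$$\theta+\sum_i(u_i-\theta s_i)^+\le(1+1/m)K.$$

*Proof.* The case in which $G$ contains every item is immediate. Otherwise, the left side equals $u(G)+\theta g$, where $g:=1-s(G)<s_{i'}$.

If $g\le1/(2m)$, then $s(G)\ge1/2\ge mg$. Hence $\theta g\le\theta s(G)/m\le u(G)/m$, and the bound follows.

If $g>1/(2m)$, then $G':=G\cup\{i'\}$ has size $1+h$ with $0<h<1/(2m)$. An inclusion-minimal set of size at least $h$ is a single item or has size below $2h$. In both cases its size is at most $1/m$. We can therefore extract $m+1$ disjoint such sets from $G'$, one after another.

Deleting the least valuable of them from $G'$ leaves a feasible set. So
$$K\ge\frac m{m+1}u(G')\ge\frac m{m+1}\big(u(G)+\theta g\big).\qquad∎$$

**Lemma 2.** *Fix an integer $d\ge2$ and $\delta,\eta\in(0,1/2]$. For every sufficiently small $\tau>0$ and all large $n$, there is a list of $O(n)$ subsets of $\{1,\ldots,n\}$, each of size $d$, that satisfies (H1) and (H2).*

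*Proof.* Let $C:=\lceil(\eta\delta)^{-2}\rceil$ and $M:=Cn$. For each $\ell\le M$, form $Z_\ell$ from $d$ independent uniform draws of a node. For now, regard each $\Gamma_J$ as a multigraph with one edge per draw and no isolated vertices. We establish three events.

*Local sparsity.* Fix $J$ with $|J|=q\le\tau n$, where $\tau\le1/d$. Each of its $dq$ draws repeats an earlier one with conditional probability at most $dq/n$. So the probability that some $J$ of size $q$ has more than $(1+\delta/2)q$ repeats is at most
$$\binom Mq2^{dq}\Big(\frac{dq}n\Big)^{(1+\delta/2)q}\le\Big(eCd\,2^d(d\tau)^{\delta/2}\Big)^q\le20^{-q}$$
when $\tau$ is small. The number of edges of $\Gamma_J$ minus its number of vertices equals the number of repeats minus $q$. Hence, with probability at least $0.9$, this difference is at most $\delta|J|/2$ for all $J$ with $|J|\le\tau n$.

*Few short cycles.* The expected number of cycles with $2q$ edges is at most $(Mn)^q(d/n)^{2q}=(Cd^2)^q$. This includes double edges, for which $q=1$. With probability at least $0.9$, there are therefore only $O(1)$ cycles with at most $2/\delta$ edges.

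*Sampling.* Keep each index independently with probability $\eta$. For fixed $X$, each index is independently both kept and met by $X$ with probability $\eta\psi_d(d|X|/n)$. By Hoeffding's inequality, the number of such indices exceeds $\eta M(\psi_d(d|X|/n)+\delta)$ with probability at most $e^{-2\eta^2\delta^2M}\le e^{-2n}$.

So with probability $1-o(1)$, this bound holds for all $2^n$ sets $X$, and at least $(1-\delta/2)\eta M$ indices are kept. By Markov's inequality, with probability $1-o(1)$ the list is such that these conclusions have conditional probability at least $3/4$.

Fix a list with all three properties, and delete one index from each short cycle. Every remaining set has $d$ distinct nodes. In the sampling event, at least $(1-\delta)\eta M$ kept indices remain. The fraction $p\le1$ of them met by $X$ then satisfies $(1-\delta)p\le\psi_d(d|X|/n)+\delta$. This gives (H2).

For (H1), we use Edmonds' theorem [15]: a nonnegative vector on the edges of a graph is a convex combination of forests if and only if its sum over every connected subgraph with $b$ vertices is at most $b-1$.

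Let $|J|\le\tau n$, and take a connected subgraph of $\Gamma_J$ with $a\ge1$ edges and $b$ vertices. We must show that $(1-\delta)a\le b-1$. This is clear for a tree. Otherwise the subgraph contains a cycle, so $a>2/\delta$.

Let $J'$ be the set of indices in the subgraph. Completing the subgraph to $\Gamma_{J'}$ adds at most one vertex per added edge. Local sparsity therefore gives
$$a-b\le\delta|J'|/2\le\delta a/2.$$
Since $1<\delta a/2$, we conclude that $b-1\ge(1-\delta)a$. ∎
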